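# Sharp query, sample and dimension bounds for black-box model classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model reachable only through an API can be classified by comparing its responses with those of labeled models. Helm, Ohata and Priebe bounded the probability that the resulting multidimensional scaling (MDS) representation performs at chance by $\sum_{\ell=1}^r\rho_\ell^m+o(1)$. Here $m$ is the query budget, and $r$ and $\rho_\ell$ are parameters of a nonnegative factorization. We strengthen their theorem in both the query budget and the dimension. We identify the exact decay rate $\tau^m$ and show that its worst-case prefactor has order $m^{\lfloor (s-1)/2\rfloor}$, where $s\le r$ is the ordinary rank of the query-model matrix. We prove that one MDS coordinate suffices to beat chance, and we determine the dimension and sample size needed to approach the Bayes risk. Finally, we give a trained classifier whose finite-sample guarantee depends only on the magnitude of the signal.

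## 1 Introduction

An auditor often cannot inspect a model's training data, system prompt or document store. The auditor can instead send the same queries to the model and to labeled models, embed their pairwise dissimilarities by MDS, and classify in the embedding.

Helm, Ohata and Priebe [1] analyzed this procedure through the *discriminative factorization*. Consider $m$ random queries, $n$ labeled models and $V$ possible responses, and let $L_{n,d}$ be the risk of the best classifier in the $d$-dimensional representation. Their main theorem states that

$$
\mathbb P[L_{n,d}\ge 1/2]\le\sum_{\ell=1}^r\rho_\ell^m+\gamma(n)
\qquad\text{for } d\ge\min\{r^2,n,m(V-1)\}, \tag{$\star$}
$$

for large $n$, where $\gamma(n)\to0$. They state a companion bound for the Bayes risk. These bounds treat every direction of the factorization as necessary and ignore signal strength, and [1] lists both issues as future work.

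We make three contributions.

1. **The exact rate in the query budget.** At every target risk, the probability of drawing inadequate queries has order $\tau^m$ for a critical mass $\tau\le\max_\ell\rho_\ell$. The optimal prefactor is $\binom r{\lfloor r/2\rfloor}$ in terms of $r$, and $\Theta(m^{\lfloor(s-1)/2\rfloor})$ in terms of the ordinary rank $s$.
2. **Optimal dimension and sample size.** Inequality $(\star)$ holds, with the exact query term, for every $d\ge1$. Coming within $\epsilon$ of the Bayes risk with confidence $1-\delta$ takes, in the worst case, $s(V-1)$ dimensions and $\Theta((s(V-1)+\ln(1/\delta))/\epsilon)$ models.
3. **A bound using signal magnitude.** For a signal strength $\kappa>0$, an explicit trained classifier has risk at most $1/2-\kappa/32$ once $m$ and $n$ are of order $\kappa^{-2}\ln(1/\delta)$. Both orders are optimal.

### 1.1 Related work

**Inference on black-box models.** Consistency and concentration of response-based representations are studied in [2, 3, 4], and query-efficient benchmark prediction in [5, 6]. The closest result is $(\star)$, and we know of no later improvement of it. The factorization, and the idea that queries covering all its directions lose no information, are due to [1].

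**Random sampling in geometry.** Our polynomial prefactor combines sampling in the style of Clarkson and Shor [7] with McMullen's upper bound theorem [8]. Wagner and Welzl [9] give an earlier connection between that theorem and random points. Our binomial bounds use a standard dimension-increment argument and resemble those of scenario optimization [10]. Two of our lower bounds adapt the moment curve and Shamir's secret sharing [11].

**Projections and kernels.** A direction drawn from a density almost surely distinguishes two different compactly supported laws [12]. The first MDS direction depends on the data and may have a discrete law, so that result does not apply. Okamoto [13] used polynomial nonvanishing to study sample eigenvalues under a density assumption. Chang [14] observed that leading principal components can miss class structure. Our trained classifier thresholds a maximum mean discrepancy witness [15, 16]. Its analysis uses Finner's inequality [17], whose use for concentration is known [18].

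## 2 Motivation and setting

We use the setting of [1]. The query space $\mathcal Q$ is finite, there are $V$ possible responses, and a fixed function $g$ embeds responses in Euclidean space. A model $f$ is identified with its embedded response distributions $(P_f(q))_{q\in\mathcal Q}$, and $\mathcal F$ is a Borel set of models. Response distributions are compared by a metric $d_P$ satisfying

$$
D_q(f,f'):=d_P^2(P_f(q),P_{f'}(q))=\|x_q(f)-x_q(f')\|^2 \tag{1}
$$

for bounded Borel maps $x_q:\mathcal F\to\mathbb R^{V-1}$.

Property (1) underlies the zero-stress dimension $m(V-1)$ in [1]. It holds for the energy distance, whose square is a positive definite quadratic form in the difference of two probability vectors. At temperature zero, where responses are deterministic, it holds for every $d_P^2$ of negative type.

**Query-dependent representations.** For a multiset $Q=\{q_1,\dots,q_m\}$, put

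$$
x_Q=m^{-1/2}(x_{q_1},\dots,x_{q_m}),\qquad d_Q(f,f')=\|x_Q(f)-x_Q(f')\|.
$$

Classical MDS of $f_1,\dots,f_n$ is principal component analysis of the vectors $x_Q(f_i)$. If $\bar x$ is their mean and $v_1,v_2,\dots$ are their principal directions, then

$$
\psi_Q(f)=\big(\langle v_j,x_Q(f)-\bar x\rangle\big)_{j\le d}.
$$

Coordinates beyond the rank of the sample covariance are zero, and ties are resolved by any measurable rule.

For a new model, this is Gower's out-of-sample formula [19], which uses only distances. We adopt it because the risk in [1] conditions on the training sample and holds the classifier fixed. A zero-stress joint embedding of all $n+1$ models, as in the proofs of [1], determines these coordinates.

### 2.1 Motivating example: parity and majority

Let a model be a uniform vector in $\{0,1\}^r$ with $r$ odd, and let each of $r$ equally likely queries reveal one bit. Whether the label is the parity or the majority of the bits, the query term in $(\star)$ is $r(1-1/r)^m$. This is uninformative until $m$ is about $r\ln r$.

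Parity does require every bit. For majority, any single query beats chance. A sharp bound must therefore depend on which sets of queries carry information about the label.

### 2.2 Model classification and risk

Let $(f,y),(f_1,y_1),\dots,(f_n,y_n)$ be i.i.d. with balanced labels in $\{0,1\}$. Independently, draw the $m$ queries of $Q$ i.i.d. from a distribution $\Pi$. The quantity bounded in [1] is

$$
L_{n,d}=\inf_{h:\mathbb R^d\to\{0,1\}}\mathbb P\big[h(\psi_Q(f))\ne y\mid Q,(f_i,y_i)_{i\le n}\big].
$$

For $S\subseteq\mathcal Q$, let $L^*(S)$ be the Bayes risk of predicting $y$ from $x_S(f)=(x_q(f))_{q\in S}$. Write $L^*=L^*(\mathcal Q)$. When $g$ is injective, $L^*$ is the Bayes risk of the unembedded problem. Given the training sample, $\psi_Q$ is a function of $x_Q$, so

$$
L_{n,d}\ge L^*(Q). \tag{2}
$$

With balanced labels, a statistic has Bayes risk below $1/2$ exactly when its two class-conditional laws differ.

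## 3 Spectral rank and critical mass

A discriminative factorization [1] is a representation

$$
D_q(f,f')=\sum_{\ell=1}^r\alpha_\ell(q)\phi_\ell(f,f'),\qquad \alpha_\ell\in[0,1],\quad \phi_\ell\ge0.
$$

Fix one with $r$ minimal. Its zero sets are $\mathcal Z_\ell=\{q:\alpha_\ell(q)=0\}$, and $\rho_\ell=\Pi(\mathcal Z_\ell)$. We use two further parameters.

**Definition 1.** The *spectral rank* is $s=\dim\operatorname{span}\{D_q:q\in\mathcal Q\}$. For $\lambda\in(L^*,1/2]$, a set $S\subseteq\mathcal Q$ is *$\lambda$-deficient* if $L^*(S)\ge\lambda$. The *critical mass* is

$$
\tau(\lambda)=\max\{\Pi(S):S\text{ is }\lambda\text{-deficient}\}.
$$

We write $F_\lambda(m)=\mathbb P[L^*(Q)\ge\lambda]$ for the probability of drawing a deficient set.

**Relation to the discriminative factorization.** The singular values of the query-model matrix identify $s$, whereas $r$ is a nonnegative rank. Thus $s\le r$, and Section 4 shows that $r$ can be arbitrarily large while $s\le3$. The critical mass satisfies

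$$
\tau(\lambda)\le\max_{f\ne f'}\Pi\{q:D_q(f,f')=0\}\le\max_\ell\rho_\ell. \tag{3}
$$

The middle quantity requires neither labels nor a factorization. In the majority example, $\tau(1/2)=0$ while every $\rho_\ell$ equals $1-1/r$.

### 3.1 Theoretical results

We keep the two assumptions of [1] throughout. Proofs are in Appendix A.

**Assumption 1 (Direction coverage).** $\rho_\ell<1$ for every $\ell$.

**Assumption 2 (Informative embedding).** $L^*<1/2$.

By (3), $\tau(\lambda)<1$. We first determine the contribution of the queries.

**Theorem 1 (Query term).** *Let $\lambda\in(L^*,1/2]$, $\tau=\tau(\lambda)$ and $a=\lfloor(s-1)/2\rfloor$. If $\tau=0$, then $F_\lambda(m)=0$ for all $m\ge1$. Otherwise, for all $m\ge1$,*

$$
\tau^m\le F_\lambda(m)\le\min\left\{\sum_{\ell=1}^r\rho_\ell^m,\ \binom r{\lfloor r/2\rfloor}\tau^m,\ 2^{s+1}\left\lceil\frac m\tau\right\rceil^{a}\tau^m,\ \mathbb P[\operatorname{Bin}(m,1-\tau)<s]\right\}.
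$$

*As $m\to\infty$, $F_\lambda(m)/\tau^m$ converges to the number of $\lambda$-deficient subsets of $\operatorname{supp}\Pi$ with mass $\tau$.*

The first entry of the minimum is the bound of [1]. The last two depend on neither the factorization nor the size of the query space.

We next show that $F_{1/2}(m)$ is asymptotically the entire probability of chance-level performance, in every dimension.

**Theorem 2 (Better-than-chance classification).** *There is a sequence $\gamma(n)\to0$, depending on the task but not on $m$ or $d$, such that for all $m,n,d\ge1$,*

$$
F_{1/2}(m)\le\mathbb P[L_{n,d}\ge1/2]\le F_{1/2}(m)+\gamma(n).
$$

*If $f$ takes finitely many values, as it does at temperature zero, then $\gamma$ can be chosen so that also $\mathbb P[L_{n,d}\ne L^*(Q)]\le\gamma(n)$.*

Theorems 1 and 2 imply $(\star)$ with no condition on $d$. The proof shows that, with probability tending to one, the first principal direction avoids the algebraic set of directions along which the classes agree. The resulting advantage over chance may be small. At positive temperature, a prescribed risk can require more coordinates.

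**Theorem 3 (Bayes-optimal classification).** *Let $k=\min\{m,s\}(V-1)$ and $d\ge\min\{n-1,k\}$. For all $m,n\ge1$, $\lambda\in(L^*,1/2]$ and $\epsilon\in(0,1)$,*

$$
\mathbb P[L_{n,d}\ge\lambda+\epsilon]\le F_\lambda(m)+\mathbb P[\operatorname{Bin}(n,\epsilon)\le k].
$$

*Moreover, $\mathbb P[L_{n,d}\ge\lambda]\to F_\lambda(m)$ as $n\to\infty$.*

The sample term is explicit and holds for all class-conditional laws. It yields the following budgets.

**Corollary 1.** *Let $0<\epsilon\le1/2-L^*$, $\delta\in(0,1)$ and $\tau=\tau(L^*+\epsilon)$. Then $\mathbb P[L_{n,d}\ge L^*+2\epsilon]\le\delta$ whenever*

$$
m\ge\frac{\max\{2s,\,8\ln(2/\delta)\}}{1-\tau},\qquad
n\ge\frac{\max\{2s(V-1),\,8\ln(2/\delta)\}}{\epsilon},\qquad
d\ge s(V-1).
$$

*Any smaller $m$ that makes an upper bound in Theorem 1 at most $\delta/2$ also suffices.*

### 3.2 Signal magnitude and a trained classifier

The preceding results, like those of [1], concern the best classifier in the representation. We now bound the risk of a classifier learned from the data.

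Rescale so that $D_q\le1$, fix a reference model $f_\circ\in\mathcal F$, and define

$$
K_q(f,f')=\tfrac12\big[D_q(f,f_\circ)+D_q(f',f_\circ)-D_q(f,f')\big].
$$

Let $K_Q$ and $K_\Pi$ be its averages over $Q$ and $\Pi$. With $\nu=P_{f\mid y=1}-P_{f\mid y=0}$, define the *signal strength* $\kappa\ge0$ by

$$
\kappa^2=\iint e^{K_\Pi(f,f')}\,d\nu(f)\,d\nu(f').
$$

Our classifier is

$$
\hat h(f)=\mathbf 1\Big[\sum_{i\le\lfloor n/2\rfloor}(2y_i-1)e^{K_Q(f_i,f)}>\hat t\Big],
$$

where $\hat t$ minimizes the number of errors on the remaining labeled models. It uses only labels and $d_Q$-distances. Write $L(\hat h)$ for its risk conditional on $Q$ and the training sample.

**Theorem 4 (Trained classification).** *We have $\kappa>0$, and for all $m\ge1$ and $n\ge2$,*

$$
\mathbb P\big[L(\hat h)>\tfrac12-\tfrac{\kappa}{32}\big]\le2e^{-m\kappa^2/30}+6e^{-n\kappa^2/25000}.
$$

*Also, $\mathbb P[L(\hat h)\ge1/2]\le F_{1/2}(m)+6e^{-cn}$ for some $c>0$ depending on the task and on $m$.*

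The first bound involves no rank, zero set or response count. It remains quantitative when all the zero sets are empty, a case in which $(\star)$ places all the difficulty in $\gamma(n)$. We have not optimized the constants.

## 4 Synthetic tasks attaining the bounds

The following tasks use the energy distance and an injective $g$, and they satisfy Assumptions 1 and 2. They are constructed in Appendix B.

**Proposition 1.**

**(a) Prefactor in $s$.** *Fix $s\ge1$, $\tau\in(0,1)$ and $\lambda\in(0,1/2]$, and let $a=\lfloor(s-1)/2\rfloor$. Over tasks with $L^*=0$, spectral rank at most $s$ and $\tau(\lambda)=\tau$, with $|\mathcal Q|$ and $V$ unrestricted,*

$$
\sup F_\lambda(m)\ge\mathbb P[\operatorname{Bin}(m,1-\tau)\le a]\ge\binom ma(1-\tau)^a\tau^{m-a}.
$$

**(b) Prefactor in $r$.** *For each $r\ge2$, some task of discriminative rank at most $r$ has $F_{1/2}(m)/\tau(1/2)^m\to\binom r{\lfloor r/2\rfloor}$.*

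**(c) Dimension.** *Let $m\ge s$ and $s(V-1)\ge2$. Some task with $s$ equally likely queries and $L^*=0$ has $L_{n,d}\to1/2$ almost surely, for every $d<s(V-1)$ and every $Q$ of size $m$ containing all the queries.*

**(d) Sample size.** *Let $\epsilon\le1/8$. Some task with $s$ queries has $\mathbb P[L_{n,d}\ge L^*+\epsilon]\ge(1-4\epsilon)^n$ for all $m,n,d$. This probability is also at least $1/2$ when $n\le s(V-1)/(16\epsilon)$.*

**(e) Signal strength.** *Let $0<\kappa\le1/2$ and fix $m$, $n$ and a learning rule. On some task of signal strength $\kappa$, the rule has risk at least $1/2$ with probability at least $\max\{(1-\kappa^2)^m,\frac14e^{-3n\kappa^2}\}$.*

Part (a) and Theorem 1 give the worst-case order

$$
\sup F_\lambda(m)=\Theta_{s,\tau}\big(m^{\lfloor(s-1)/2\rfloor}\tau^m\big).
$$

For $s=3$ the prefactor is unbounded. By the second bound of Theorem 1, $r$ is therefore unbounded on these tasks.

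For $\tau\ge1/2$, $\epsilon\le1/16$ and $\delta\le1/4$, parts (a) and (d) show that the budgets in Corollary 1 are worst-case optimal up to universal constants. Part (c) shows that its dimension is exact.

Taking $s=r=1$, $V=3$ and $d=1$ in part (c) also shows that, with the representation of Section 2, the condition $d\ge r^2$ in [1, Theorem 2] does not suffice for the Bayes risk. At temperature zero, our Theorem 2 gives that conclusion for every $d$.

## 5 Discussion

The three resources in black-box classification are governed by different quantities. The query rate is set by the heaviest set of queries that is inadequate for the label. The dimension and sample size needed to preserve the Bayes risk are set by $s(V-1)$. The cost of learning a definite advantage over chance is controlled by $\kappa$.

### Limitations and future work

*(i) Small advantages.* Theorem 2 gives no rate for $\gamma(n)$, and Proposition 1(c) shows that the advantage in low dimension can vanish. It is not a recommendation to use $d=1$.

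*(ii) Exact distances.* As in the theorems of [1], distances are known exactly. We do not account for estimating them from repeated responses.

*(iii) Joint embeddings.* Truncated MDS of all $n+1$ models differs from the out-of-sample representation. We treat it only at temperature zero, at the end of Appendix A.3.

## Appendix A: Theoretical results

Write $D_S=\sum_{q\in S}D_q$.

**Lemma 1.** *If there is a constant $c$ with $D_q\le cD_S$ pointwise for all $q\in S'$, then $L^*(S\cup S')=L^*(S)$.*

*Proof.* By (1), each $x_q$ with $q\in S'$ is a Lipschitz function of $x_S$. This function extends coordinatewise to a Lipschitz function on the ambient space. Hence $x_{S\cup S'}$ is a Borel function of $x_S$. ∎

We also use a standard coupling fact. If each of $N$ trials succeeds with conditional probability at least $p$ given the past, the number of successes stochastically dominates $\operatorname{Bin}(N,p)$.

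### A.1 The query term (Theorem 1)

Subsets of deficient sets are deficient. The probability that all queries fall in a deficient set of mass $\tau$ is $\tau^m$, which gives the lower bound. If $\tau=0$, then $Q$ is almost surely not deficient. We now prove (3) and, for $\tau>0$, the remaining claims.

**Inequality (3) and the first bound.** If $x_S$ is injective on $\mathcal F$, it has a Borel inverse on its image by the Lusin–Souslin theorem, so $L^*(S)=L^*$. A deficient $S$ therefore lies in $\{q:D_q(f,f')=0\}$ for some $f\ne f'$. Some $\phi_\ell(f,f')$ is positive, and then this set lies in $\mathcal Z_\ell$. This proves (3). A union bound gives $F_\lambda(m)\le\sum_\ell\rho_\ell^m$.

**The second bound.** Let $\Lambda(S)=\{\ell:S\not\subseteq\mathcal Z_\ell\}$. If $\Lambda(S')\subseteq\Lambda(S)$, the factorization gives $D_{S'}\le cD_S$ for some $c$, so Lemma 1 applies. Distinct inclusion-maximal deficient sets therefore have incomparable images under $\Lambda$. By Sperner's theorem there are at most $\binom r{\lfloor r/2\rfloor}$ of them. Each contains $Q$ with probability at most $\tau^m$.

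**The third bound.** Let $C$ be the cone generated by the $D_q$. It is polyhedral of dimension $s$, and it is pointed because its elements are nonnegative functions. Say that $S$ *generates* the smallest face of $C$ containing $\{D_q:q\in S\}$. For a face $G$, put

$$
\mathcal Q_G=\{q:D_q\in G\},\qquad\pi_G=\Pi(\mathcal Q_G).
$$

Suppose $S$ generates $G$. A face containing a sum contains every summand, so $D_S$ lies in the relative interior of $G$. For $q\in\mathcal Q_G$ and small $\eta>0$, we thus have $D_S-\eta D_q\in G$, and hence $D_q\le D_S/\eta$. Lemma 1 gives $L^*(\mathcal Q_G)=L^*(S)$. In particular, $\pi_G\le\tau$ if $S$ is deficient.

For $\pi_G>0$, let $p_G$ be the probability that $m$ draws from $\Pi(\cdot\mid\mathcal Q_G)$ generate $G$. Then

$$
F_\lambda(m)\le\sum_{G:\,0<\pi_G\le\tau}\pi_G^m\,p_G. \tag{4}
$$

Draw $N=\lceil m/\tau\rceil$ fresh queries. Call $G$ *visible* if those falling in $\mathcal Q_G$ generate $G$. Considering the first $m$ that fall there gives

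$$
\mathbb P[G\text{ visible}]\ge p_G\,\mathbb P[\operatorname{Bin}(N,\pi_G)\ge m].
$$

The ratio

$$
\pi^{-m}\,\mathbb P[\operatorname{Bin}(N,\pi)\ge m]=\sum_{t=m}^N\binom{t-1}{m-1}(1-\pi)^{t-m}
$$

is nonincreasing in $\pi$. Every median of $\operatorname{Bin}(N,\tau)$ is at least $\lfloor N\tau\rfloor\ge m$ [20]. Hence, for $0<\pi_G\le\tau$,

$$
\mathbb P[G\text{ visible}]\ge\tfrac12(\pi_G/\tau)^mp_G.
$$

With (4), this yields

$$
F_\lambda(m)\le2\tau^m\,\mathbb E[\text{number of visible faces}]. \tag{5}
$$

Let $C'$ be the cone generated by the fresh queries. For visible $G$, the set $G\cap C'$ is a face of $C'$, and $G$ is the smallest face of $C$ containing it. Visible faces therefore inject into the faces of $C'$.

Unless $C'=\{0\}$, it is the cone over a polytope of dimension $t\le s-1$ with $N'\le N$ vertices. By the upper bound theorem [8], this polytope has no more faces than the cyclic polytope with the same $t$ and $N'$. That polytope has $h$-vector $h_i=h_{t-i}=\binom{N'-t-1+i}{i}$ for $i\le t/2$. Including the empty face and the whole polytope, its number of faces is

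$$
1+\sum_{i=0}^t2^{t-i}h_i\le2^{t+1}N^{\lfloor t/2\rfloor}\le2^sN^a.
$$

The cases $t\le1$ and $C'=\{0\}$ satisfy the same bound directly. Substituting in (5) proves the third bound.

**The fourth bound.** Let $H_i=\operatorname{span}\{D_{q_1},\dots,D_{q_i}\}$. Any $D_q\in H_i$ is bounded by a multiple of $\sum_{j\le i}D_{q_j}$. If the first $i$ queries form a deficient set, Lemma 1 shows that $\{q:D_q\in H_i\}$ is deficient. It then has mass at most $\tau$, and $\dim H_i<s$ because $\mathcal Q$ is not deficient.

Call step $i+1$ successful if the first $i$ queries are not deficient or if $D_{q_{i+1}}\notin H_i$. Each step succeeds with conditional probability at least $1-\tau$. If $Q$ is deficient, every success raised the dimension, so there were fewer than $s$ successes.

**The limit.** For nonempty $S\subseteq\operatorname{supp}\Pi$, the probability that the distinct queries of $Q$ are exactly $S$ lies between $\Pi(S)^m-\sum_{q\in S}\Pi(S\setminus\{q\})^m$ and $\Pi(S)^m$. Sum over deficient $S$ and divide by $\tau^m$. ∎

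### A.2 Bayes-optimal classification (Theorem 3)

Condition on $Q$. The function $d_Q^2$ is a real linear combination of at most $\min\{m,s\}$ of the functions $D_q$. On any finite collection of models, the doubly centered matrix of each $D_q$ has rank at most $V-1$, by (1). The centered Gram matrix of $x_Q$ thus has rank at most $k$. Hence the affine hull of $x_Q(\mathcal F)$ has dimension at most $k$.

Let $\mu$ be the law of $x_Q(f)$. Let $A_i$ be the affine hull of the first $i$ training vectors, with $A_0=\emptyset$ of dimension $-1$. Since $d\ge\dim A_n$, the representation is orthogonal projection onto $A_n$, written in orthonormal coordinates. Applying the Bayes rule for $x_Q$ to the projected point gives

$$
L_{n,d}\le L^*(Q)+\mu(A_n^c).
$$

Call step $i$ successful if $\mu(A_{i-1}^c)<\epsilon$ or $x_Q(f_i)\notin A_{i-1}$. Each step succeeds with conditional probability at least $\epsilon$. If $\mu(A_n^c)\ge\epsilon$, then every success raised the dimension and $\dim A_n\le k-1$. There were thus at most $k$ successes, so

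$$
\mathbb P[L_{n,d}\ge L^*(Q)+\epsilon\mid Q]\le\mathbb P[\operatorname{Bin}(n,\epsilon)\le k]. \tag{6}
$$

A union bound with $\{L^*(Q)\ge\lambda\}$ proves the inequality.

For the limit, $L^*(Q)$ takes finitely many values. Choose $\epsilon$ smaller than the gap between $\lambda$ and every such value below it, and apply (2) and (6). ∎

### A.3 Better-than-chance classification (Theorem 2)

Sample covariances are normalized by $1/n$. The main step is the following lemma, which needs neither a density nor an eigenvalue gap.

**Lemma 2.** *Let $X\in\mathbb R^k$ be bounded with nonsingular covariance, let $X_1,X_2,\dots$ be i.i.d. copies, and let $j\ge1$. There is a sequence $\gamma(n)\to0$ with the following property. For every invertible $k\times k$ matrix $W$ and every nonzero real homogeneous polynomial $p$ of degree $j$, with probability at least $1-\gamma(n)$ the sample covariance of $WX_1,\dots,WX_n$ is nonsingular and has no eigenvector $v$ with $p(v)=0$.*

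*Proof.* **Step 1: one good covariance matrix.** Fix $W$ and $p$. Choose affinely independent points $z_0,\dots,z_k$ in the support of $WX$, and let $b_0,\dots,b_k$ be the gradients of their barycentric coordinates. Then $\sum_ib_i=0$ and $\sum_ib_iz_i^\top=I$, and any $k$ of the $b_i$ are linearly independent.

Give the $z_i$ positive weights $w_i$ summing to one, with mean $\bar z$ and covariance $\Sigma_w$. Since $b_i^\top(z_l-\bar z)=\mathbf 1[i=l]-w_i$, we have $b_i^\top\Sigma_w=w_i(z_i-\bar z)^\top$. It follows that

$$
\Sigma_w^{-1}=\sum_{i=0}^kw_i^{-1}b_ib_i^\top. \tag{7}
$$

For $u\in\mathbb C^{k+1}$, put $T(u)=\sum_iu_ib_ib_i^\top$. Consider the algebraic set

$$
\mathcal I=\{(u,[v])\in\mathbb C^{k+1}\times\mathbb{CP}^{k-1}:\ T(u)v\in\mathbb Cv,\ p(v)=0\}.
$$

Partition it by the number $t$ of indices with $b_i^\top v=0$. Necessarily $t\le k-1$. The fiber over $[v]$ is the preimage of a line under the linear map $u\mapsto\sum_iu_i(b_i^\top v)b_i$.

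- If $t=0$, this map has a one-dimensional kernel, so the fiber has dimension at most $2$. The base lies in $\{p=0\}$, which has dimension $k-2$ and is empty when $k=1$.
- If $t\ge1$, the kernel has dimension $t$, so the fiber has dimension at most $t+1$. The base lies in finitely many projective subspaces of dimension $k-1-t$.

Thus $\dim\mathcal I\le k$, and its projection lies in a proper algebraic subset of $\mathbb C^{k+1}$. Such a subset cannot contain the positive real orthant. Choose a positive $u$ outside it and take $w_i\propto1/u_i$. By (7), $\Sigma_w$ is nonsingular and has no complex eigenvector on which $p$ vanishes.

**Step 2: a polynomial of bounded degree.** Consider all pairs $(A,p')$, with $A$ a complex $k\times k$ matrix and $p'$ a form of degree $j$, such that $p'$ vanishes on an eigenvector of $A$. The conditions $Av\wedge v=0$ and $p'(v)=0$ are homogeneous in $v$, and projection along a complex projective space maps algebraic sets to algebraic sets. These pairs are therefore the common zeros of finitely many polynomials depending only on $k$ and $j$. By Step 1, one of them, $R$, satisfies $R(\Sigma_w,p)\ne0$.

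Let $Z=(X,XX^\top)$, and let $\mathcal A$ be the real affine hull of its support. On $\mathcal A$ define

$$
H(\mu,B)=|R(A,p)|^2\det A,\qquad A=W(B-\mu\mu^\top)W^\top.
$$

This is a real polynomial whose degree is bounded in terms of $k$ and $j$. It is not identically zero on $\mathcal A$, because the weighted points of Step 1 give an element of $\mathcal A$ with $A=\Sigma_w$. If the event in the lemma fails, then $H(\bar Z_n)=0$, where $\bar Z_n$ is the sample mean of $Z$.

**Step 3: uniform anti-concentration.** It remains to show that $\sup_H\mathbb P[H(\bar Z_n)=0]\to0$, over nonzero polynomials on $\mathcal A$ with this degree bound. Suppose instead that $\mathbb P[H_n(\bar Z_n)=0]\ge\delta>0$ along a subsequence.

By the central limit theorem, $G_n=\sqrt n(\bar Z_n-\mathbb EZ)$ converges in law to a Gaussian $G$ that is nondegenerate on the vector space $\mathcal A-\mathbb EZ$. Let $\tilde H_n$ be the polynomial $\xi\mapsto H_n(\mathbb EZ+\xi/\sqrt n)$ on this space, rescaled to have coefficient norm one. Along a further subsequence, $\tilde H_n$ converges to a nonzero polynomial $\tilde H$, uniformly on compact sets.

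Then $\tilde H_n(G_n)$ converges in law to $\tilde H(G)$. The portmanteau theorem gives $\mathbb P[\tilde H(G)=0]\ge\delta$. This is impossible, since the zero set of a nonzero polynomial has Lebesgue measure zero. ∎

*Proof of Theorem 2.* The lower bound is (2). Additional coordinates cannot increase $L_{n,d}$, so it suffices to prove the rest for $d=1$.

Fix $S$ with $L^*(S)<1/2$. Let $X$ be $x_S(f)$ in affine coordinates on the affine hull of its support. It is bounded with nonsingular covariance, and its class-conditional laws differ. Compactly supported laws are determined by their moments, so the two moment tensors differ at some order $j\ge1$.

If the distinct queries of $Q$ are exactly $S$, then $x_Q$ is an injective linear image of $x_S$. Up to an isometry, it is therefore $WX$ for an invertible $W$. The form

$$
p(v)=\mathbb E[\langle v,WX\rangle^j\mid y=1]-\mathbb E[\langle v,WX\rangle^j\mid y=0]
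$$

is nonzero. By Lemma 2, with probability at least $1-\gamma_S(n)$ the first principal direction exists and satisfies $p(v_1)\ne0$. The first MDS coordinate is a translate of $\langle v_1,WX\rangle$, so its class-conditional laws then differ and $L_{n,1}<1/2$. The sequence $\gamma_S$ does not depend on $W$, and hence not on $m$. Take the maximum over the finitely many sets $S$.

If $f$ takes finitely many values, use instead $p(v)=\prod\langle v,W(x-x')\rangle$, with the product over pairs of distinct support points of $X$. When $p(v_1)\ne0$, the first coordinate is injective on this support, so $L_{n,1}=L^*(Q)$. When $L^*(Q)=1/2$, the same equality follows from (2). ∎

In the finite case, Lemma 2 also applies to the joint embedding of all $n+1$ models. With probability tending to one, two models then share a first coordinate only if they share $x_Q$. By the law of large numbers, majority vote among the labeled models with the same first coordinate has error probability tending to $L^*(Q)$.

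### A.4 Query and sample complexity (Corollary 1)

A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. The stated budgets therefore make both $\mathbb P[\operatorname{Bin}(m,1-\tau)<s]$ and $\mathbb P[\operatorname{Bin}(n,\epsilon)\le s(V-1)]$ at most $\delta/2$. Apply Theorems 1 and 3 with $\lambda=L^*+\epsilon$. ∎

### A.5 Trained classification (Theorem 4)

Put $z_q(f)=x_q(f)-x_q(f_\circ)$, so that $\|z_q\|\le1$ and $K_q(f,f')=\langle z_q(f),z_q(f')\rangle$. Define $z_Q$ from $x_Q$ in the same way, and set

$$
\Phi(f)=\bigoplus_{j\ge0}\frac{z_Q(f)^{\otimes j}}{\sqrt{j!}},\qquad\Delta=\int\Phi\,d\nu,\qquad\kappa_Q=\|\Delta\|.
$$

Then $\langle\Phi(f),\Phi(f')\rangle=e^{K_Q(f,f')}$ and $\|\Phi\|\le\sqrt e$.

We have $\kappa_Q=0$ exactly when all class-conditional moments of $z_Q$ agree, that is, when $L^*(Q)=1/2$. Likewise, $\kappa=0$ exactly when $L^*(\operatorname{supp}\Pi)=1/2$. This is excluded by $\tau(1/2)<1$.

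**Random queries retain the signal.** Define the symmetric function

$$
c(q_1,\dots,q_j)=\iint\prod_{i=1}^jK_{q_i}\,d\nu\,d\nu=\Big\|\int z_{q_1}\otimes\dots\otimes z_{q_j}\,d\nu\Big\|^2\in[0,4].
$$

Let $\theta_j$ be its mean under independent draws from $\Pi$. Expanding the exponential gives $\kappa^2=\sum_{j\ge1}\theta_j/j!$. In the corresponding expansion of $\kappa_Q^2$, discard the terms with repeated indices, which are nonnegative. This gives

$$
\kappa_Q^2\ge U:=\sum_{\emptyset\ne I\subseteq[m]}m^{-|I|}c(q_I).
$$

Since $\binom mjm^{-j}\le1/j!$ and $0\le\theta_j\le4$,

$$
\kappa^2-\mathbb EU\le4\big(e-(1+1/m)^m\big)\le2e/m.
$$

Finner's inequality [17] concerns nonnegative variables $Y_I$, each a function of the independent variables $(q_i)_{i\in I}$. It states that $\mathbb E\prod_IY_I^{\beta_I}\le\prod_I(\mathbb EY_I)^{\beta_I}$ whenever $\beta_I\ge0$ and $\sum_{I\ni i}\beta_I\le1$ for every $i$.

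Take $\beta_I=m^{1-|I|}/e$, for which these sums equal $(1+1/m)^{m-1}/e\le1$. Take $Y_I=e^{-c(q_I)/4}$ and put $T=mU/(4e)$. Using $e^{-x}\le1-(1-e^{-1})x$ on $[0,1]$, we obtain

$$
\mathbb Ee^{-T}\le e^{-(1-1/e)\mathbb ET},\qquad\mathbb ET\ge\frac{m\kappa^2}{4e}-\frac12.
$$

Markov's inequality now gives

$$
\mathbb P[\kappa_Q<\kappa/2]\le\exp\Big(\frac{m\kappa^2}{16e}-(1-e^{-1})\Big(\frac{m\kappa^2}{4e}-\frac12\Big)\Big)\le2e^{-m\kappa^2/30}. \tag{8}
$$

**Learning the score.** Condition on $Q$ with $\kappa_Q>0$. Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, both at least $n/3$. Put

$$
\hat\Delta=\frac2{n_1}\sum_{i\le n_1}(2y_i-1)\Phi(f_i),
$$

which has mean $\Delta$. An average of $N$ independent centered Hilbert-space vectors of norm at most $b$ has norm at least $t$ with probability at most $2e^{-Nt^2/(2b^2)}$ [21]. With $b=4\sqrt e$, we get $\|\hat\Delta-\Delta\|<\kappa_Q/2$ except with probability $2e^{-n_1\kappa_Q^2/(128e)}$.

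On this event the angle between $\hat\Delta$ and $\Delta$ is at most $\pi/6$. The function $\omega=\langle\hat\Delta,\Phi\rangle/\|\hat\Delta\|$ is a positive multiple of the score used by $\hat h$. It satisfies $|\omega|\le\sqrt e$ and

$$
\int_{-\sqrt e}^{\sqrt e}\nu(\omega>t)\,dt=\int\omega\,d\nu\ge\frac{\sqrt3}{2}\kappa_Q.
$$

Since $\sqrt3>\sqrt e$, some threshold has $\nu(\omega>t)\ge\kappa_Q/4$. Its risk is $\frac12-\frac12\nu(\omega>t)\le\frac12-\kappa_Q/8$.

**Learning the threshold.** The risk of threshold $t$ is $\mathbb P[\omega>t,y=0]+\mathbb P[\omega\le t,y=1]$. Each term is a distribution function or its complement, after assigning an infinite score to the other class.

An empirical distribution function from $N$ observations has uniform error above $\eta$ with probability at most $2e^{-2N\eta^2}$ [22]. Both terms are thus estimated within $\kappa_Q/64$ on the second sample, except with probability $4e^{-n_2\kappa_Q^2/2048}$. The empirical minimizer then loses at most $\kappa_Q/16$. Altogether,

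$$
\mathbb P\big[L(\hat h)>\tfrac12-\kappa_Q/16\mid Q\big]\le6e^{-n\kappa_Q^2/6144}. \tag{9}
$$

Combining (8) and (9) proves the first bound. The second follows from (9), because for fixed $m$ there are only finitely many positive values of $\kappa_Q$. ∎

## Appendix B: Details of the synthetic tasks

Under the energy distance, the distributions on $V$ distinct atoms form a nondegenerate Euclidean simplex of dimension $V-1$. Rescaling $g$ makes this simplex contain a ball of any given radius. Any bounded maps $x_q$ into $\mathbb R^{V-1}$ are therefore realized by response distributions, and we specify only these maps. Each $\Pi$ below has full support, so Assumption 1 holds for a minimal factorization.

**(a)** Take queries $0,1,\dots,N$, with $N$ large. Give query $0$ mass $\pi_0=(\tau-a/N)/(1-a/N)$ and divide the remaining mass equally. A model consists of independent fair bits $\theta_A$, one for each $a$-element set $A\subseteq[N]$. Its label is their parity. Put

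$$
x_0=0,\qquad x_q=\Big(\theta_A\prod_{i\in A}(q-i)\Big)_A\quad(q\in[N]).
$$

For $q\in[N]$, $D_q$ is a polynomial in $q$ of degree at most $2a$. The spectral rank is thus at most $2a+1\le s$.

If $S$ has at most $a$ nonzero queries, they lie in some $A$. Then $x_S$ does not depend on $\theta_A$, and $L^*(S)=1/2$. Otherwise $S$ reveals every bit and $L^*(S)=0$. The critical mass is therefore $\pi_0+a(1-\pi_0)/N=\tau$, and

$$
F_\lambda(m)\ge\mathbb P[\operatorname{Bin}(m,1-\pi_0)\le a].
$$

Letting $N\to\infty$ proves (a).

For the optimality of Corollary 1, note that $a+1\ge s/2$. By Markov's inequality, the limiting bound is at least $1/2$ when $m\le s/(4(1-\tau))$. For $\tau\ge1/2$, we also have $F_\lambda(m)\ge\tau^m\ge e^{-2m(1-\tau)}$.

**(b)** Let $t=\lfloor r/2\rfloor$ and work in a prime field with more than $r$ elements. A model is a polynomial $y+c_1z+\dots+c_tz^t$, where the $c_i$ are uniform and independent of each other and of $y$. Each of $r$ equally likely queries returns its value at a different nonzero point.

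By interpolation, any $t$ values are independent of $y$, and any $t+1$ determine it. Thus $\tau=t/r$, and exactly $\binom rt$ deficient sets have this mass. The discriminative rank is at most the number of queries. The limit in Theorem 1 proves (b).

**(c)** Let $k=s(V-1)$. Divide the coordinates of

$$
(U_1,\dots,U_{k-1},\eta(2y-1))
$$

into $s$ equal blocks, one for each query. Here the $U_i$ are i.i.d. uniform on $[-1,1]$ and independent of $y$, and $0<\eta^2<1/(3m)$. The last coordinate gives $L^*=0$.

If $Q$ contains every query, $x_Q$ is isometric to this vector with each coordinate multiplied by a number in $[m^{-1/2},1]$. The covariance is diagonal, and the last coordinate has strictly the smallest variance. The last sample principal direction $u_n$ therefore converges almost surely to $e_k$, up to sign.

For $d=k-1$ and large $n$, the representation carries the same information as projection along $u_n$ onto $e_k^\perp$. Under the two classes, this projection is uniform on two translates of a fixed box, with offsets tending to zero. Their total variation distance tends to zero, so $L_{n,k-1}\to1/2$. Fewer coordinates cannot do better.

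**(d)** Again divide $k=s(V-1)$ coordinates among $s$ queries. Independently of $y$, the full vector is $0$ with probability $1-4\epsilon$. Otherwise it is $(2y-1)e_I$ for an independent uniform index $I\in[k]$. Thus $L^*=(1-4\epsilon)/2$.

If axis $i$ does not occur in the training sample, then $\pm e_i$ have the same representation as $0$. Hence

$$
L_{n,d}\ge L^*+2\epsilon\cdot(\text{fraction of unseen axes}).
$$

All axes are unseen with probability $(1-4\epsilon)^n$. If $n\le k/(16\epsilon)$, the expected number of nonzero training vectors is at most $k/4$. By Markov's inequality, at least half the axes are then unseen with probability at least $1/2$.

**(e)** Use two equally likely models, $f_\circ$ and $f_\bullet$. First let $y=\mathbf 1[f=f_\bullet]$. Let $D_q(f_\circ,f_\bullet)$ equal $1$ on a query of mass $\pi$ and $0$ elsewhere. Then $\kappa^2=e^\pi-1\ge\pi$. With probability $(1-\pi)^m\ge(1-\kappa^2)^m$, that query is missed and every rule is at chance.

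Next use a single query with $D_q(f_\circ,f_\bullet)=1$. Define two tasks $P_\pm$ in which $y$ agrees with $\mathbf 1[f=f_\bullet]$ with probability $(1\pm\eta)/2$, independently of $f$. Both have $\kappa^2=(e-1)\eta^2$, so $\eta<1/2$. Their Kullback–Leibler divergence is

$$
\eta\ln\frac{1+\eta}{1-\eta}\le4\eta^2\le3\kappa^2.
$$

The risks of any classifier under $P_+$ and $P_-$ sum to one. Let $E$ be the event that the learned classifier has risk at least $1/2$ under $P_+$. On $E^c$ its risk under $P_-$ exceeds $1/2$. The Bretagnolle–Huber inequality [23] gives

$$
P_+^n(E)+P_-^n(E^c)\ge\tfrac12e^{-n\,\mathrm{KL}(P_+\|P_-)}\ge\tfrac12e^{-3n\kappa^2}.
$$

One of the two terms is at least $\frac14e^{-3n\kappa^2}$, which proves (e). ∎
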